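# A Volume Law for Transferring Bayesian Optimization from Small to Large Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors for Bayesian optimization (BO) can be pre-trained on tasks whose search spaces differ from that of the test task. In this paper, we ask how far such a prior extends in dimension for an arbitrary population of black boxes, with no Gaussian or smoothness assumption. We assume that tasks tune randomly chosen, unnamed parameters over random, unordered candidate values, and that scores take finitely many values.

Suppose that $n\ge m$ training tasks have dimension $m$, and that the test queries combine $k$ moves which change at most $b_1,\dots,b_k$ parameters. For a fixed budget $T$, the minimax excess simple regret is at most $C\exp(-c\min\{m,\log n\}/v)$, where $v=\prod_a\max\{1,b_a/m\}$ is the *volume* of the moves. We prove a lower bound of the same form when $T\ge2^k$, $k\le m$, $v\ge640$ and the moves fit disjointly in the test space. Thus, for a two-level embedding of $D\gg m$ parameters into $k$ bins, the excess regret vanishes exactly when $D=o(m\min\{m,\log n\}^{1/k})$. For unrestricted optimizers, we place the exponent that replaces $k$ between $\lfloor\log_2T\rfloor$ and $2^{T-1}-1$.

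## 1 Introduction

Tuning a learning algorithm, a robot controller or a chemical process means optimizing a black box with many parameters. Bayesian optimization (BO) chooses its evaluations by consulting a prior over such black boxes. With a small budget, much depends on the quality of that prior.

Earlier tuning tasks are a natural source of priors. But one user tunes a few parameters and freezes the others, the next tunes a different subset, and their names need not match. Fan et al. (2023) formulated this as transfer learning on heterogeneous search spaces. Their method, MPHD, pre-trains a hierarchical Gaussian process (GP) and applies it to unseen spaces, including spaces of a different dimension.

Their theory establishes consistency within a Matérn family of known smoothness, with one length-scale prior for all spaces. The passage to a new dimension is then supplied by the assumed kernel formula. This leaves a basic question open. *What can small tasks themselves reveal about large tasks, and how many are needed?*

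In this paper, we study this question for arbitrary black boxes, in a model where tasks are random unnamed slices and scores are finite-valued (§2). A set of test queries can be described by *moves*, which are groups of parameters changed together. A single move that is $\lambda$ times larger than the training dimension requires $\log n$ of order $\lambda$. We find that these factors *multiply* across moves. Their product $v$ must be small compared with $\log n$. It must also be small compared with the training dimension, however much data is available.

We make three **contributions**. (1) We prove that agreement on small tasks forces agreement on much larger ones, with an error governed by $v$, and we construct populations that attain this dependence (§3.1). (2) We determine the minimax excess regret, up to constants in front of and inside the exponent, for a fixed budget that can try all combinations of the moves and for $v$ above an absolute constant (§4). For unrestricted optimizers, we obtain bounds with different exponents. (3) We show that the factors do not multiply for hierarchical GPs with standard kernels, bounded mean and variance, and noise bounded away from zero (§3.2).

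**Related work.** Wang et al. (2018; 2024) bounded the regret of BO with a GP pre-trained on a shared domain. Simchowitz et al. (2021) bounded the cost of a misspecified prior in terms of its error on the test problem, which is the quantity that we must infer from smaller problems. OptFormer (Chen et al., 2022) and MPHD transfer across search spaces empirically. We know of no earlier regret rates for transfer across dimensions.

Size generalization has been studied in supervised learning. Levin et al. (2025) characterize it through continuity on a limit space, and Levin & Chandrasekaran (2026) obtain rates by sampling. Tahmasebi & Weber (2026) show that it can need exponentially many samples under polynomial source decay. Our results require no regularity of the objective and concern adaptive optimization.

The case of one move is mathematically close to two classical problems. Its square-root threshold is that of approximate inclusion–exclusion (Linial & Nisan, 1990). Its sample cost is that of lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017), whose complex-analytic method we adapt in Lemma 1. The new results are the law for several moves and its sharpness. Our lower bound uses random functions with the cube symmetry studied by Aldous (1985) and Austin (2008), the low-degree test of Alon et al. (2005), and Poisson moment matching (Wu & Yang, 2016). Its last step is a polarization argument related to signed de Finetti representations (Kerns & Székely, 2006).

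## 2 Pre-training on Random Slices

We describe how heterogeneous tasks arise from one population, and then give the pre-training method that we analyze.

### 2.1 Problem formulation

Fix dimensions $D\ge m\ge2$, a number of levels $q\ge2$, a budget $T\ge2$, and a finite score set $\mathcal Y\subset[-1,1]$ containing $\pm\frac12$ and $\pm1$.

A *black box* is a map $\Phi$ from $[0,1]^D$ to distributions on $\mathcal Y$. An evaluation at $u$ returns an independent draw from $\Phi(u)$, and the objective $f(u)$ is its mean. A *population* $P$ is the law of any jointly measurable random black box. Continuous, ordinal and categorical parameters can all be written as functions of uniform variables, so mixed spaces are included.

A *task of dimension $d\le D$* is generated as follows.

1. Draw $\Phi\sim P$ and put its parameters in uniformly random order.
2. Freeze all but the first $d$ parameters at independent uniform values.
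3. Draw $q$ independent uniform candidate values for each remaining parameter.

The search space is $[q]^d$, and the optimizer sees only these indices. The learner may evaluate $n$ independent training tasks of dimension $m$ as often as it likes. We write $n=\infty$ when it knows the law of a training task. The test task is independent and has dimension $D$.

A *design* is a sequence $x=(x_1,\dots,x_T)$ of queries. For nonempty $I\subseteq\{2,\dots,T\}$, let
$$B_I=\{i:\text{ some level of coordinate }i\text{ is used by exactly the queries in }I\}.$$
The nonempty $B_I$, one for each such $I$, are the *moves* of $x$. A design has *profile* $b=(b_1,\dots,b_k)$ if it has at most $k$ moves, and they can be assigned distinct indices $a$ so that move $a$ has size at most $b_a$. The *volume* of a profile is
$$v=\prod_{a=1}^k\max\{1,b_a/m\}.$$

**Example of a profile.** High-dimensional BO often ties parameters into bins and searches over the bins (Nayebi et al., 2019; Papenmeier et al., 2023). With $k$ disjoint bins of sizes $b_1,\dots,b_k$ and two levels per bin, every design has profile $b$. An arbitrary design has profile $(D,\dots,D)$ with $k=2^{T-1}-1$.

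A *policy* $\pi$ makes $T$ adaptive evaluations and recommends one of the evaluated points. Its value $V_P(\pi)$ is the expected objective at that point. Let $\Pi(b)$ be the policies whose designs always have profile $b$. The minimax excess simple regret is
$$R(b)=\inf_{\hat\pi}\sup_P\Big\{\sup_{\pi\in\Pi(b)}V_P(\pi)-\mathbb E\,V_P(\hat\pi)\Big\},$$
where $\hat\pi$ is any policy computed from the training tasks.

### 2.2 Our method

Let $p_P(y\mid x,j)$ be the probability of the scores $y\in\mathcal Y^{T+1}$ when we evaluate $x_1,\dots,x_T$ and then $x_j$ once more. Define the training discrepancy
$$\Delta_m(P,Q)=\max_{x\in([q]^m)^T,\;j,\;y}|p_P(y\mid x,j)-p_Q(y\mid x,j)|.$$

Each coordinate partitions the $T$ queries according to their levels. The probabilities $p_P$ depend on $x$ only through the number of coordinates that induce each nontrivial partition. Let $J$ be the number of partitions of $[T]$, and set $\eta=n^{-1/(3J)}$. Call a training design *rounded* if each of these counts is $0$ or has the form $\lceil(1+\eta)^i\rceil$. We identify designs with the same counts.

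Pre-training has two steps.

① Divide the tasks evenly among the pairs $(x,j)$ with $x$ rounded, and record the empirical frequencies of the scores.

② Choose a population $\hat Q$ whose largest deviation from these frequencies is within $1/n$ of the infimum. If $n=\infty$, choose any $\hat Q$ with $\Delta_m(P,\hat Q)=0$.

On the test task, run the policy in $\Pi(b)$ that is optimal under $\hat Q$. This method evaluates each training task at most $T+1$ times.

## 3 How far a pre-trained prior extends

We first compare priors directly. §3.1 treats arbitrary populations, and §3.2 treats hierarchical GPs.

### 3.1 Theoretical analyses

**Background.** We use two standard facts. The first is the Efron–Stein decomposition (Efron & Stein, 1981). A square-integrable function of independent variables $(z_i)_{i\in B}$ is an orthogonal sum $U=\sum_{A\subseteq B}U_A$, with $\mathbb E[U\mid z_S]=\sum_{A\subseteq S}U_A$. If $z^S$ is obtained from $z$ by resampling the coordinates in $S$, it follows that
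$$\mathbb E[U(z)V(z^S)]=\sum_{A\subseteq B}\langle U_A,V_A\rangle\,\mathbf 1[A\cap S=\emptyset],\qquad\sum_A|\langle U_A,V_A\rangle|\le\|U\|_2\|V\|_2.\tag{1}$$

The second is the two-constants theorem (Ransford, 1995). If $F$ is analytic on a domain, $|F|\le1$, and its boundary values are at most $\delta\le1$ in modulus on a set $E$, then $|F(w)|\le\delta^{\omega}$. Here $\omega$ is the harmonic measure of $E$ at $w$.

**Our results.** The first lemma extrapolates one move.

**Lemma 1.** *For $S\subseteq B$, let $\psi(S)=\sum_{A\subseteq B}M(A)\mathbf 1[A\cap S=\emptyset]$, where the complex coefficients satisfy $\sum_A|M(A)|\le1$. Let $s>0$ and $e^{-s/2}\le\delta\le1$. If $|\psi(S)|\le\delta$ whenever $|S|\le s$, then for every $S\subseteq B$,*
$$|\psi(S)|\le2\delta^{\alpha},\qquad\alpha=\tfrac1{24}\min\{1,s/|B|\}.$$

*Proof.* We may assume $|S|>s$ and $2\delta\le1$. The polynomial
$$F(t)=\sum_AM(A)(1-t)^{|A\cap S|}$$
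satisfies $F(1)=\psi(S)$, and $|F|\le1$ on the disc $|1-t|\le1$.

For $t\in[0,1]$, we have $F(t)=\mathbb E\,\psi(S_t)$, where $S_t$ keeps each element of $S$ independently with probability $t$. Put $t_0=s/(6|S|)$. For $t\le t_0$, the Chernoff bound gives $\Pr(|S_t|>s)\le(e/6)^s\le\delta$. Hence $|F|\le2\delta$ on $[0,t_0]$.

The map $w=t/(2-t)$ takes the disc to the right half-plane and fixes $1$. The image of $[0,t_0]$ contains $[0,t_0/2]$. In the half-plane slit along $(0,t_0/2]$, the slit has harmonic measure $\frac2\pi\arcsin(t_0/2)\ge t_0/4$ at $w=1$. This follows by applying $w\mapsto\sqrt{w^2-t_0^2/4}$. Thus $|F(1)|\le(2\delta)^{t_0/4}\le2\delta^\alpha$. □

By Eq. 1, score probabilities have the form required by Lemma 1 in each move separately. Extrapolating the moves in turn multiplies the exponents.

**Theorem 2.** *Let $P,Q$ be populations with $\Delta_m(P,Q)\le\delta\le1$, and let $h=\min\{m,\log(1/\delta)\}$. For every test design $x$ with profile $b=(b_1,\dots,b_k)$ and all $j,y$,*
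$$|p_P(y\mid x,j)-p_Q(y\mid x,j)|\le8\exp\Big(-\frac{h}{(24k)^{k+1}\,v}\Big).$$

One might hope to avoid this multiplication by treating the moves jointly, or by examining training tasks in full. The next theorem shows that neither helps.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$k\le m,\qquad2^k\le T,\qquad\textstyle\sum_ab_a\le D,\qquad v\ge640.\tag{2}$$
*For every $0<h\le m$, there are two populations whose complete training tasks have laws within $e^{-2h}$ in total variation, and identical laws if $h=m$. Yet on some design with profile $b$, their score distributions are at total variation distance at least $c_0e^{-C_0h/v}$.*

The proofs are in §B and §C. The populations in Theorem 3 are random polynomials modulo 2 with sparse top-degree terms. If $r$ moves are larger than $m$, a training task contains at most $m^r$ monomials of degree $r$. A parity test on the $r$ large moves is sensitive to about $v$ times as many, for fixed $r$.

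### 3.2 Case study: hierarchical Gaussian processes

Consider the usual GP setting, with visible numerical inputs in $[0,1]^D$ and Gaussian noise. Let the prior have constant mean $|\mu|\le1$, noise variance $\sigma^2\in[\sigma_0^2,1]$ with $\sigma_0>0$, and kernel
$$K(x,x')=\int\prod_{i=1}^D\phi_{u,i}(x_i,x_i')\,\lambda(du).$$
Here $\lambda$ is a positive measure of mass at most $1$, and each $\phi_{u,i}$ is a kernel with values in $[0,1]$ and unit diagonal. All these ingredients may be random, with any joint law. Anisotropic Matérn kernels qualify, being scale mixtures of squared exponential kernels. So does the hierarchical GP of MPHD, after its three scalar parameters are truncated.

**Theorem 4.** *Suppose that two such priors give laws within $\delta\le1$ in total variation on every $T$-point design that varies at most $m$ coordinates. Then on every $T$-point design their laws are within*
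$$C\exp\big(-c\,(m/D)\min\{m,\log(1/\delta)\}\big),$$
*where $C,c>0$ depend only on $T$ and $\sigma_0$.*

For these priors and any fixed $T$, exact agreement in dimension $m$ gives approximate agreement up to dimension $o(m^2)$. By contrast, Theorem 3 gives populations that agree exactly in dimension $m$ and differ by a constant on four points in dimension $O(m^{3/2})$.

## 4 The volume law for Bayesian optimization

Differences between priors need not affect decisions, and an optimizer can also learn from the test task. Our main theorem shows that regret nevertheless obeys the same law.

**Theorem 5.** *Let $m\le n\le\infty$ and $h=\min\{m,\log n\}$.*

*(a) For every profile $b$, the method of §2.2 gives*
$$R(b)\le Ce^{-ch/v},$$
*where $C,c>0$ depend only on $T$ and $|\mathcal Y|$.*

*(b) Under Eq. 2, with absolute constants $c_0,C_0>0$,*
$$R(b)\ge c_0T^{-1/2}e^{-C_0h/v}.$$
*This bound holds even if the learner sees the names and numerical values of all parameters, and the entire slice underlying each training task.*

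**Corollary 6.** *Fix $\mathcal Y$, let $n\ge m$, and let $h=\min\{m,\log n\}$.*

*(1) Embeddings. Fix $k$ and $T\ge2^k$. Take $b_a=\lfloor D/k\rfloor$, with $m\ge k$ and $D\ge640km$. Then*
$$R(b)\to0\quad\Longleftrightarrow\quad D=o\big(m\,h^{1/k}\big).$$
*With unlimited data, this condition is $D=o(m^{1+1/k})$.*

*(2) Unrestricted optimizers. Fix $T$, and put $k_-=\lfloor\log_2T\rfloor$ and $k_+=2^{T-1}-1$. The minimax excess regret against all policies tends to zero if $D=o(mh^{1/k_+})$. For $m\ge k_-$ and $D\ge640k_-m$, it tends to zero only if $D=o(mh^{1/k_-})$.*

*(3) Growing budgets. If $T=m\ge1280$ and $D\ge2m\log_2m$, the minimax excess regret against all policies is at least $c/\sqrt m$ for an absolute $c>0$, even when $n=\infty$.*

*Proof.* In (1), $v$ has order $(D/m)^k$, so both parts of Theorem 5 apply. In (2), use part (a) with $k_+$ moves of size $D$, and use (1) with $k=k_-$. In (3), take $k=\lfloor\log_2m\rfloor$ and $b_a=2m$. Then $v\ge m/2$ and $h/v\le2$. □

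**Remark.** On the hard population in Theorem 5(b), a blind guess has value zero. The learner obtains at most half of the value that an informed policy obtains.

## 5 Discussions and conclusions

When tasks are random slices, transfer to a higher dimension needs no assumption on the form of the objective. For every fixed budget, the test dimension can exceed the training dimension by an unbounded factor.

The range of this transfer depends on how the optimizer searches. With $k$ large, freely combined moves, doubling the test dimension multiplies the required order of $\log n$ by $2^k$. Once $\log n$ reaches $m$, more tasks no longer improve the order of the attainable dimension, and larger training spaces are needed. The hierarchical GPs of §3.2 avoid this multiplication, which quantifies how much of their extrapolation comes from the modeling assumption.

### Limitations and future work

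We have not determined the exact exponent for unrestricted optimizers. The bounds in Corollary 6(2) coincide only for $T=2$. The constants in our upper bound grow rapidly with $T$, and we make no claim of computational efficiency.

The upper bound for regret compares against optimizers that treat candidate values as unordered. It does not cover competitors that exploit numerical proximity. The lower bound is a worst-case statement, and its regret version uses input-dependent noise.

## A Table of notations

| Notation | Description |
|---|---|
| $m$, $D$ | training and test dimensions |
| $n$, $T$ | number of training tasks and test budget |
| $b$, $v$ | profile and its volume |
| $p_P(y\mid x,j)$ | score probability, with query $j$ repeated |
| $\Delta_m$ | largest difference of score probabilities in dimension $m$ |
| $R(b)$ | minimax excess regret against $\Pi(b)$ |

## B Proofs of the upper bounds

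**Proof of Theorem 2.** Let $B_1,\dots,B_k$ be the moves of $x$, with query sets $I_1,\dots,I_k$. If there are fewer than $k$ moves, the bound only improves. Given $S_a\subseteq B_a$, modify $x$ as follows: for every $a$ and $i\in B_a\setminus S_a$, reset coordinate $i$ of the queries in $I_a$ to $x_{1,i}$. Let $\psi(S_1,\dots,S_k)$ be $(p_P-p_Q)/2$ at the modified design.

Fix $a$ and all sets other than $S_a$. For $i\in B_a$, let $z_i$ be the candidate value used by $x_1$, and let $z_i'$ be the one originally used by $I_a$. Condition on $\Phi$, the parameter order and all other candidate values.

The queries outside $I_a$ now depend only on $z$. Those in $I_a$ depend only on $z^{S_a}$, which equals $z'$ on $S_a$ and $z$ elsewhere. The conditional probability of $y$ is therefore $U(z)V(z^{S_a})$, where $U,V$ take values in $[0,1]$ and do not depend on $S_a$. By Eq. 1 and averaging, $\psi$ has the form in Lemma 1 as a function of $S_a$.

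Put $s=m/k$ and $\delta_0=e^{-h/(2k)}\ge\max\{\delta,e^{-s/2}\}$. If all $|S_a|\le s$, at most $m$ coordinates vary. Each constant coordinate takes a single uniform value, exactly as a frozen parameter does. The design then has the law of a training design, so $|\psi|\le\delta_0$.

Apply Lemma 1 to remove the size restriction on $S_1$, then on $S_2$, and so on. After step $a$, the bound is
$$\delta_a=\min\{1,2\delta_{a-1}^{\alpha_a}\}\ge\delta_0,\qquad\frac1{24k\max\{1,b_a/m\}}\le\alpha_a\le\frac1{24}.$$
Induction gives $\delta_a\le4\delta_0^{\alpha_1\cdots\alpha_a}$. Since $\alpha_1\cdots\alpha_k\ge(24k)^{-k}/v$, the claim follows. □

In the next two proofs, constants depend only on $T$ and $|\mathcal Y|$.

**Lemma 7.** *For $m\le n<\infty$, with probability at least $1-1/n$, we have $\Delta_m(P,\hat Q)\le Cn^{-c}$.*

*Proof.* We first bound the effect of rounding. Let $B$ be the coordinates that induce a given partition, and make a subset $S\subseteq B$ constant, where $|S|\le\eta|B|$. Condition on everything except the candidate values in $B$.

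Each class of the partition contributes a function $U_i\in[0,1]$ of its values on $B$. The score probability changes from $\prod_i\mathbb EU_i$ to $\mathbb E\prod_i\mathbb E[U_i\mid z_S]$. The change is thus at most $\sum_i\|\mathbb E[U_i\mid z_S]-\mathbb EU_i\|_2$. For uniformly random $S$ of the given size,
$$\mathbb E_S\|\mathbb E[U_i\mid z_S]-\mathbb EU_i\|_2^2=\sum_{A\ne\emptyset}\|(U_i)_A\|_2^2\Pr(A\subseteq S)\le\eta.$$
All such $S$ give the same unconditional probability. Rounding a count down removes at most a fraction $\eta$ of it. Hence rounding all counts changes $p_P$ by at most $JT\sqrt\eta$, for every population $P$.

There are at most $(2+2\eta^{-1}\log m)^J\le C\sqrt n$ rounded designs. We may assume that $n$ is large, so each pair $(x,j)$ receives at least $c\sqrt n$ tasks. By Hoeffding's inequality and a union bound, all frequencies are within $Cn^{-1/4}\sqrt{\log n}$ of their means with probability at least $1-1/n$. On this event, Step ② gives
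$$\Delta_m(P,\hat Q)\le Cn^{-1/4}\sqrt{\log n}+2JT\sqrt\eta.\qquad\square$$

**Proof of Theorem 5(a).** A design has fewer than $2^{T-1}$ moves. Keeping only that many largest entries of $b$, we may assume $k\le2^{T-1}$.

For a deterministic policy, the first $T$ scores determine the design $x(y)$ and the recommended index $j(y)$. Therefore
$$V_P(\pi)=\sum_{y\in\mathcal Y^{T+1}}y_{T+1}\,p_P(y\mid x(y),j(y)).$$
On the event of Lemma 7, Theorem 2 gives $|V_P(\pi)-V_{\hat Q}(\pi)|\le Ce^{-ch/v}$ for all deterministic $\pi\in\Pi(b)$. Averaging extends this to randomized policies. The optimal policy under $\hat Q$ loses at most twice this amount.

The failure event contributes at most $2/n\le2e^{-h}$. For $n=\infty$, apply Theorem 2 with $\delta=0$. □

**Proof of Theorem 4.** Fix a design and $\theta\in\mathbb R^T$. For $S\subseteq[D]$, reset the coordinates outside $S$ to those of $x_1$. Let $\chi(S)$ be the difference between the two characteristic functions of the observations at $\theta$. Each has the form
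$$\mathbb E\exp\big(\mathrm i\mu\textstyle\sum_t\theta_t-\tfrac12\sigma^2|\theta|^2-\tfrac12\theta^\top K\theta\big).$$

Each entry of $K$, and each product of entries, is a mixture of total mass at most $1$ of functions $\prod_{i\in S}z_i$ with $z_i\in[0,1]$. Such a function equals $\Pr(A\cap S=\emptyset)$, where $A$ contains each $i$ independently with probability $1-z_i$. Expanding $\exp(-\theta^\top K\theta/2)$ shows that $\chi/(2e^{T|\theta|^2/2})$ has the form in Lemma 1.

Put $h=\min\{m,\log(1/\delta)\}$ and $\epsilon=e^{-hm/(48D)}$. Lemma 1, with $s=m$ and tolerance $e^{-h/2}$, gives the first bound in
$$|\chi([D])|\le\min\{4\epsilon\,e^{T|\theta|^2/2},\;2e^{-\sigma_0^2|\theta|^2/2}\}\le4\epsilon^{\beta}e^{-\sigma_0^2|\theta|^2/4}.$$
The last step takes a weighted geometric mean with $\beta=\sigma_0^2/(4T)$.

By Fourier inversion, the densities differ by at most $C\epsilon^\beta$. Both laws satisfy $\mathbb E|y|^2\le3T$, so their distance is at most $C(\epsilon^\beta\rho^T+\rho^{-2})$ for every $\rho>0$. Take $\rho=\epsilon^{-\beta/(T+2)}$. □

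## C Proofs of the lower bounds

Assume Eq. 2. Order the profile so that exactly $b_1,\dots,b_r$ exceed $m$. Then $1\le r\le m$ and $\prod_{a\le r}b_a=vm^r$. Put $L=\binom mr$.

A signed measure on functions $g:\mathbb F_2^d\to\mathbb F_2$ is *symmetric* if it is invariant under permuting coordinates, translating the input, and replacing $g$ by $g+1$. For $d=D$, all its restrictions to $m$-dimensional coordinate subcubes coincide. We denote this restriction by $\zeta|_m$. We write $\|\zeta\|$ for the sum of the absolute masses.

We use $g$ on $[0,1]^D$ through the bits $z_i=\mathbf 1[u_i>\frac12]$. The *corner design* takes disjoint blocks of sizes $b_1,\dots,b_r$ and tries all $2^r$ ways of setting each block to level 1 or level 2. Other coordinates stay at level 1, and remaining queries repeat the first. This design has profile $b$.

Let $E_a$ be the coordinates of block $a$ whose two levels have different bits. The sizes $|E_a|$ are independent $\mathrm{Bin}(b_a,\frac12)$ variables. Put $N=\prod_{a\le r}|E_a|$. The *parity* is the sum of $g$ over the corners, modulo 2.

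For $\tau\ge0$, let $G_\tau$ be the law of
$$g(z)=\sum_{|A|<r}\xi_A\prod_{i\in A}z_i+\sum_{|A|=r}X_A\prod_{i\in A}z_i\pmod2,$$
where the $\xi_A$ are fair bits, the $X_A$ are $\mathrm{Poisson}(\tau)$, and all are independent.

**Lemma 8.** *The law $G_\tau$ is symmetric. Its restriction $G_\tau|_m$ is the image of $\mathrm{Poisson}(L\tau)$ under a Markov kernel that does not depend on $\tau$. Given the corners, $\mathbb E(-1)^{\mathrm{parity}}=e^{-2\tau N}$.*

*Proof.* A translation preserves the top-degree coefficients. Given them, it acts bijectively on the uniform lower-degree part. The other two symmetries are immediate.

Setting $D-m$ inputs to zero leaves $L$ top-degree terms. Given the sum of their Poisson counts, those counts are multinomial with equal probabilities.

The parity is the mixed finite difference of $g$ in the directions $\mathbf 1_{E_1},\dots,\mathbf 1_{E_r}$. It annihilates every monomial that misses some $E_a$. The monomials that remain are the $N$ with exactly one variable in each $E_a$, and each has difference $1$. So the parity is $\mathrm{Poisson}(N\tau)$ modulo 2. □

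**Lemma 9.** *For each integer $\ell\ge1$, there are real $w_0,\dots,w_{2\ell}$ with $\sum_j|w_j|\le3$ and $\sum_jw_jj^{2i}=0$ for $i=0,\dots,\ell$, where $0^0=1$. Moreover, for an absolute $c>0$ and all $s>0$,*
$$\sum_jw_je^{-j^2s^2/2}\ge c\,e^{-\pi^2/(2s^2)}.$$

*Proof.* Let $Y\sim\mathrm{Bin}(2\ell,\sin^2(\varphi/2))$, and define the weights by
$$W(\varphi)=\mathbb E\,(Y/\ell-1)_+=\sum_{j=0}^{2\ell}w_j\cos j\varphi.$$
Near zero, $W(\varphi)=O(\varphi^{2\ell+2})$. This gives the moment identities.

We have $0\le W\le1$. Its derivative with respect to the binomial success probability lies in $[0,2]$, so $|W'|\le1$. Parseval's identity gives $\sum_jj^2w_j^2\le2$. By Cauchy–Schwarz, $\sum_j|w_j|\le1+\pi/\sqrt3\le3$.

Jensen's inequality gives $W(\varphi)\ge(-\cos\varphi)_+$. The sum in the last claim is $\mathbb EW(\Gamma)$ for $\Gamma\sim\mathcal N(0,s^2)$. The density of $\Gamma$ modulo $2\pi$ is at least $c\,e^{-\pi^2/(2s^2)}$ everywhere. For $s\le2\pi$, this follows from the Gaussian density on $[-\pi,\pi]$. For $s>2\pi$, the Fourier series bounds it below by $(1-2\sum_{j\ge1}e^{-j^2s^2/2})/(2\pi)\ge c$. Integrating $(-\cos\varphi)_+$ finishes the proof. □

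The next lemma turns approximate agreement on training tasks into exact agreement.

**Lemma 10.** *Every symmetric signed measure $\nu$ in dimension $m$ is the restriction of a symmetric signed measure $\bar\nu$ in dimension $D$ with $\|\bar\nu\|\le e^{2m}\|\nu\|$.*

*Proof.* For nonempty $A\subseteq[m]$, draw labels $a_1,\dots,a_D$ independently and uniformly from $A$. Define $H:\mathbb F_2^D\to\mathbb F_2^m$ by $(Hz)_j=\sum_{i:a_i=j}z_i$. Let $\nu_A$ be the image of $\nu$ under the random map $g\mapsto g\circ H$. It is symmetric, because the labels are exchangeable and $H$ is linear. Set
$$\bar\nu=\frac1{m!}\sum_{A\ne\emptyset}(-1)^{m-|A|}|A|^m\,\nu_A.$$
Its norm is at most $2^mm^m\|\nu\|/m!\le e^{2m}\|\nu\|$.

Restrict to the first $m$ inputs, with the others zero. A label sequence $(a_1,\dots,a_m)$ receives weight
$$\frac1{m!}\sum_{A\supseteq\{a_1,\dots,a_m\}}(-1)^{m-|A|}.$$
This is $1/m!$ for a permutation and zero otherwise. Since $\nu$ is permutation invariant, $\bar\nu|_m=\nu$. □

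**Lemma 11.** *For $0<h\le m$, there are symmetric probability laws $Q_0,Q_1$ and a number $\gamma\in[c\,e^{-1280h/v},1]$, with $c>0$ absolute, such that*
$$\mathrm{TV}(Q_0|_m,Q_1|_m)\le\frac{\gamma e^{-2h}}{400},\qquad Q_1(\text{parity odd})-Q_0(\text{parity odd})\ge\frac\gamma8.$$
*If $h=m$, the restrictions are identical. The parity probabilities include the randomness of the corners.*

*Proof.* Let $\ell=\lceil4h\rceil+\ell_0$, where $\ell_0$ is an absolute integer chosen below. Define
$$\tau_j=\frac{j^2}{64\ell L},\qquad\zeta=\sum_{j=0}^{2\ell}w_jG_{\tau_j}.$$
This measure is symmetric, has total mass zero, and has norm at most $3$.

*Training tasks.* The derivative of the $\mathrm{Poisson}(t)$ mass function in $t$ is its shift minus itself. So its $i$-th derivative has norm at most $2^i$. Expand it at $t=0$ to degree $\ell$. Lemma 9 cancels the polynomial part, and $L\tau_j\le\ell/16$. By Lemma 8,
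$$\big\|\zeta|_m\big\|\le3\,\frac{(\ell/8)^{\ell+1}}{(\ell+1)!}\le3(e/8)^{\ell+1}\le3e^{-\ell}.$$

*Test task.* We have
$$\mathbb EN=2^{-r}vm^r\ge2^{-r}r!\,vL\ge vL/2,\qquad\frac{\mathbb EN^2}{(\mathbb EN)^2}=\prod_{a\le r}\Big(1+\frac1{b_a}\Big)\le e.$$
The Paley–Zygmund inequality gives $N\ge vL/4$ with probability at least $1/(4e)$.

Given the corners, the $\zeta$-integral of $(-1)^{\mathrm{parity}}$ is the sum in Lemma 9 with $s^2=N/(16\ell L)$. It is always nonnegative, and $s^2\ge v/(64\ell)$ when $N\ge vL/4$. Its average is therefore at least
$$\gamma:=c_1e^{-320\ell/v}$$
for an absolute $c_1\in(0,1]$.

Since $v\ge640$, we have $\gamma\ge c_1e^{-\ell/2}$. Choose $\ell_0$ with $3e^{-\ell_0/2}\le c_1/100$. Then
$$3e^{2h-\ell}\le3e^{-\ell_0/2}e^{-\ell/2}\le\gamma/100,$$
and $\gamma\ge c\,e^{-1280h/v}$.

*Exact agreement.* If $h=m$, subtract from $\zeta$ the extension of $\zeta|_m$ given by Lemma 10. That extension has norm at most $3e^{2m-\ell}\le\gamma/100$.

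In either case, we now have a symmetric $\zeta$ of total mass zero and norm at most $4$, whose average parity integral is at least $\gamma/2$. Its restriction has norm at most $\gamma e^{-2h}/100$, and is zero if $h=m$.

The positive and negative parts of $\zeta/2$ are symmetric and have the same mass, at most $1$. Add the same multiple of $G_0$ to both to obtain probability laws with $Q_0-Q_1=\zeta/2$. Both claims follow. □

**Proof of Theorem 3.** Draw $g$ from $Q_0$ or $Q_1$. Let the score be $1$ where $g=0$ and $\frac12$ where $g=1$. A training task is determined by a restriction of $g$ to an $m$-dimensional subcube and by independent randomness. The scores on the corner design reveal the parity. Apply Lemma 11. □

**Proof of Theorem 5(b).** Apply Lemma 11 with $h=\min\{m,\log n\}$, and put $\epsilon=\gamma/(120\sqrt T)$.

For $\omega\in\{\pm1\}$, define a population $P_\omega$ as follows. Draw a fair bit $\kappa$, draw $g\sim Q_\kappa$, and set $Z=\omega(-1)^\kappa$. A score has magnitude $1$ where $g=0$ and magnitude $\frac12$ where $g=1$. Its sign is drawn afresh at each evaluation, with the bias that makes
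$$f=\epsilon Z(-1)^g.$$

*An informed policy.* A policy that knows $\omega$ evaluates the corner design and reads $g$ from the magnitudes. If the parity is even, it recommends the first corner. This contributes zero to its value, by the symmetry $g\mapsto g+1$.

If the parity is odd, both values of $g$ occur. The policy then recommends a corner with $(-1)^g=-\omega$, where $f=-\epsilon(-1)^\kappa$. This policy lies in $\Pi(b)$, and its value is
$$\frac\epsilon2\big(Q_1(\text{odd})-Q_0(\text{odd})\big)\ge\frac{\epsilon\gamma}{16}.$$

*Learning from the test task.* Fix any policy $\pi$, and condition on $\kappa$, $g$, the parameter order and the candidate values. Changing $\omega$ only reverses $Z$.

Each observed sign has mean $\pm\beta$ with $0\le\beta\le2\epsilon\le\frac12$. Reversing $Z$ therefore costs KL divergence $\beta\log\frac{1+\beta}{1-\beta}\le16\epsilon^2$ per evaluation. By the chain rule and Pinsker's inequality, the two transcripts are within $3\epsilon\sqrt T$ in total variation. The two objectives are negatives of each other and are bounded by $\epsilon$. Hence
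$$V_{P_+}(\pi)+V_{P_-}(\pi)\le6\epsilon^2\sqrt T=\epsilon\gamma/20.$$

*Learning from the training tasks.* The sign $Z$ is uniform under both populations. Given $Z$, the law of $g$ is $Q_0$ under one population and $Q_1$ under the other. Thus $n$ completely revealed slices have laws within $n\gamma e^{-2h}/400\le\gamma/400$ when $\log n<m$. Their laws are identical otherwise. Parameter names and values are independent of $(\kappa,g)$, so revealing them changes neither bound.

For every learner, it follows that
$$\mathbb E_{P_+}V_{P_+}(\hat\pi)+\mathbb E_{P_-}V_{P_-}(\hat\pi)\le\frac{\epsilon\gamma}{20}+\frac{2\epsilon\gamma}{400}\le\frac{\epsilon\gamma}{16}.$$
Under one of the two populations, the learner's value is at most $\epsilon\gamma/32$. Its excess regret there is at least
$$\frac{\epsilon\gamma}{32}=\frac{\gamma^2}{3840\sqrt T}\ge c_0T^{-1/2}e^{-2560h/v}.\qquad\square$$
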